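# Short Selling When the Lender Times the Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover and Hulley value a short sale subject to a collateral budget $c$ and an exponential recall time, with rate $\lambda$, that is independent of the stock price. We keep their model and their recall distribution, and drop independence. The price is a geometric Brownian motion whose drift $\mu$ lies below a discount rate $r>0$. At their default parameters with positive drift, we construct a non-anticipating recall time with the same distribution that makes the short sale worthless. We also find the worst-case loss, with sharp constants, as $\lambda\downarrow0$ and $c\uparrow\infty$. The part due to recall is no longer $O(\lambda)$, but of order $(\lambda\sqrt{\ln(1/\lambda)})^\theta$, for an explicit $\theta\in(0,1)$. A lender who foresees the whole price path multiplies this part by $1/\theta$ against threshold rules, but only by $\theta^{-\theta}\le e^{1/e}$ against a randomised stop-loss. Finally, with unlimited collateral and $\lambda\downarrow0$, dependence raises the smallest profitable value of $r-\mu$ from $O(\lambda)$ to order $1/\ln(1/\lambda)$.

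## 1. Introduction

A short seller does not fully control the life of his position. He must buy the stock back if a price rise uses up his collateral, or if the lender asks for the shares. Glover and Hulley (2022) built both events into an optimal stopping problem for a geometric Brownian motion. They showed that the trader should cover when the price falls to a threshold, and they measured the value lost to each friction.

Their recall time is independent of the price. Yet a lender has every reason to watch the price, and Chuprinin and Ruf (2017) find that recalls transfer profits from short sellers to lenders. The distribution of the recall time says nothing about such dependence. We therefore ask how much of the valuation survives when only that distribution is known.

Sometimes none of it does. At Glover and Hulley's default parameters with positive drift, the short sale is worth about 7.5% of the stock price. Theorem 6.2 gives a recall time with exactly their distribution, using no information about the future, against which no close-out rule earns a positive expected profit.

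Our main result, Theorem 5.1, identifies the best possible guarantee when the frictions are small. Fix the volatility $\sigma$, a discount rate $r>0$ and a drift $\mu<r$. Let the recall rate $\lambda$ tend to zero and the collateral budget $c$ tend to infinity, at any relative speed. The worst-case loss, relative to the unconstrained short sale, is asymptotic to $\mathcal M(c)+\kappa\mathcal R(\lambda)$. Here $\mathcal M(c)$ is the cost of margin risk, and $\mathcal R(\lambda)$ is an explicit multiple of
$$\Bigl(\lambda\sqrt{\ln(1/\lambda)}\Bigr)^{\theta},\qquad\theta=\frac{r-\mu}{r-\mu+\sigma^2/2}.$$
The constant $\kappa$ depends on what the two parties can do.

| The lender sees | The trader uses | $\kappa$ |
|---|---|---|
| no prices | any rule | $0$ |
| past prices | any rule | $1$ |
| past and future prices | any rule, possibly randomised | $\theta^{-\theta}$ |
| past and future prices | a threshold rule | $1/\theta$ |

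So foresight can multiply the cost of recall by an arbitrarily large factor against threshold rules, but by at most $e^{1/e}\approx1.44$ against a trader who randomises. These statements are asymptotic, and the fractional power requires a growing budget. For fixed finite $c$, the extra loss due to recall remains $O(\lambda)$.

Dependence also widens the range of drifts over which short selling does not pay. Suppose collateral is unlimited and $\lambda\downarrow0$. Under independence, a gap $r-\mu$ of order $\lambda$ is enough for a profit. Theorem 6.1 shows that in the worst case the required gap is of order $1/\ln(1/\lambda)$, and gives the constant.

The closest earlier model of informative recall is that of Ekström and Wang (2022, Section 6). Their recall rate depends on a hidden drift, but not on the price noise, and there is no collateral limit. In the game options of Kifer (2000), the counterparty may terminate at a penalty, with no constraint on the distribution of the termination time. Such constraints are the subject of distribution-constrained optimal stopping (Beiglböck et al. 2018; Bayraktar and Miller 2019; Deng and Zhang 2026), which characterises the optimiser for a single decision maker. Optimising over couplings of a random time with a price path is the approach of Glasserman and Yang (2018) to wrong-way credit risk. In our problem the other party responds with a stopping rule, and against a lender with foresight this response changes the constant.

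We borrow several tools. The change of measure and normal approximation for rare passage times come from ruin theory and sequential analysis (Segerdahl 1955; Siegmund 1985). The formulas for the time of the overall maximum follow from Doob's maximal identity (see Nikeghbali and Yor 2006). Gapeev and Li (2022) price perpetual options that are terminated at such times.

Section 2 sets up the game. Section 3 shows what the trader can guarantee, and Section 4 constructs recall times that prevent him from doing better. Section 5 combines the two bounds. Section 6 examines when the short sale is worthless.

## 2. Short Selling as a Game Against the Lender

### 2.1. The discounted stock price

Let $B$ be the coordinate Brownian motion on Wiener space, extended by independent uniform random variables $U$ and $U'$. These are the private randomisation devices of the trader and the lender, and each may be split into several independent variables. Let $\mathfrak F=(\mathscr F_t)$ be the right-continuous filtration generated by $B$ and $U$. We do not complete it, because we shall use mutually singular measures.

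The stock price satisfies $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$, with $\sigma>0$, and we choose units so that $X_0=1$. Throughout, we assume that
$$r>0\qquad\text{and}\qquad\epsilon:=r-\mu>0.$$
Put
$$a:=\epsilon+\frac{\sigma^2}{2},\qquad p:=\frac{2a}{\sigma^2}>1,\qquad\theta:=1-\frac1p=\frac{\epsilon}{a}.$$
The discounted price is $Z_t:=e^{-rt}X_t=e^{\sigma B_t-at}$, and the discounted profit from covering at time $t$ is $Y_t:=e^{-rt}-Z_t$. Both are set to zero at $t=\infty$. We write
$$\hat\tau_y:=\inf\{t: X_t\ge y\},\qquad\check\tau_z:=\inf\{t: X_t\le z\},\qquad T_w:=\inf\{t: Z_t\ge w\}.$$

Let $\bar Z$ be the running maximum of $Z$, let $Z^*$ be its overall maximum, and let $\Gamma$ be the last time at which $Z=Z^*$. Since $Z^p$ is a continuous martingale tending to zero, every stopping time $\varsigma$ satisfies
$$\mathsf P\Bigl(\sup_{t\ge\varsigma}Z_t\ge w\Bigm|\mathscr F_\varsigma\Bigr)=(Z_\varsigma/w)^p,\qquad w\ge Z_\varsigma,\tag{2.1}$$
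on $\{\varsigma<\infty\}$. On the same event, it follows that
$$\mathsf P(\Gamma\ge\varsigma\mid\mathscr F_\varsigma)=(Z_\varsigma/\bar Z_\varsigma)^p,\qquad\mathsf E(Z^*\mathbf 1_{\{\Gamma\ge\varsigma\}}\mid\mathscr F_\varsigma)=\theta^{-1}Z_\varsigma^p\bar Z_\varsigma^{1-p}.\tag{2.2}$$
Integrating the quantile function of $Z^*$ gives, for every event $E$,
$$\mathsf E(Z^*;E)\le\theta^{-1}\mathsf P(E)^\theta.\tag{2.3}$$

Let $\beta$ and $-\gamma$ be the positive and negative roots of $\frac12\sigma^2k(k-1)+\mu k=r$, so that $1<\beta<p$. The martingales $N_t:=Z_t^p$ and $N'_t:=e^{-rt}X_t^\beta$ are the density processes of measures $\mathsf Q$ and $\mathsf Q'$. For a stopping time $\varsigma$ and an $\mathscr F_\varsigma$-measurable $G\ge0$,
$$\mathsf E(Z_\varsigma G)=\mathsf E_{\mathsf Q}(Z_\varsigma^{1-p}G;\varsigma<\infty)=\mathsf E_{\mathsf Q'}(X_\varsigma^{1-\beta}G;\varsigma<\infty).\tag{2.4}$$
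Under $\mathsf Q$, the drift of $\ln Z$ is $a$. Under $\mathsf Q'$, the drift of $\ln X$ is $\sigma^2(\beta+\gamma)/2$. Since $\beta\ne p$, the ratio $N'_t/N_t$ tends to zero $\mathsf Q$-a.s. and to infinity $\mathsf Q'$-a.s.

### 2.2. Close-out rules and recall times

The collateral budget is $c\in(0,\infty]$. It is exhausted at $\zeta:=\hat\tau_b$, where $b:=1+c$. If the trader plans to cover at $\tau$ and the lender recalls at $\rho$, the expected profit is
$$J(\tau,\rho):=\mathsf E(Y_{\tau\wedge\zeta\wedge\rho}).$$
The trader chooses from the set $\mathfrak S$ of $\mathfrak F$-stopping times. The recall time is defined whether or not the loan is still open, and it always has the distribution $\mathrm{Exp}(\lambda)$.

Let $\mathfrak R_2$ consist of all such times that are measurable functions of $(B,U')$. Let $\mathfrak R_1\subset\mathfrak R_2$ consist of the *non-anticipating* ones, meaning the stopping times of the filtration generated by $B$ and $U'$. For $i=1,2$, define
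$$\underline V_i:=\sup_{\tau\in\mathfrak S}\inf_{\rho\in\mathfrak R_i}J(\tau,\rho)\;\le\;\overline V_i:=\inf_{\rho\in\mathfrak R_i}\sup_{\tau\in\mathfrak S}J(\tau,\rho).$$
The best guarantee of a threshold rule against foresight is
$$\underline V_3:=\sup_{0\le z\le1}\inf_{\rho\in\mathfrak R_2}J(\check\tau_z,\rho).$$
We write $V$ for the value when $\rho$ is independent of $B$, which is the value computed by Glover and Hulley. All five quantities above lie in $[0,V]$.

The following lemma lets the lender recall only on selected paths, and then make up the required distribution at random.

**Lemma 2.1.** *Let $\tilde\rho\in[0,\infty]$ be a function of $(B,U')$ whose law on $[0,\infty)$ has a density bounded by $\lambda\mathsf P(\tilde\rho=\infty)$. There is an independent time $\rho^\perp$, with $\mathsf P(\rho^\perp>t)\ge e^{-\lambda t}$, such that $\rho:=\tilde\rho\wedge\rho^\perp\in\mathfrak R_2$. If $\tilde\rho$ is non-anticipating, then $\rho\in\mathfrak R_1$. Moreover, $\sup_\tau J(\tau,\rho)\le\sup_\tau J(\tau,\tilde\rho)$.*

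*Proof.* The hazard rate of $\tilde\rho$ is at most $\lambda$. Hence $e^{-\lambda t}/\mathsf P(\tilde\rho>t)$ is a survival function, and we assign it to $\rho^\perp$. Now $J(\tau,\rho)=J(\tau\wedge\rho^\perp,\tilde\rho)$. The trader could draw $\rho^\perp$ himself, so $\tau\wedge\rho^\perp$ may be treated as a member of $\mathfrak S$. ∎

### 2.3. Comparison with the unconstrained short sale

Let $\mathcal L$ be the generator of $X$. The solution of $\mathcal Lh=rh$ that is tangent to $1-x$ at $z$ is
$$h_z(x):=\frac{z+\beta(1-z)}{\beta+\gamma}\Bigl(\frac xz\Bigr)^{-\gamma}-\frac{z-\gamma(1-z)}{\beta+\gamma}\Bigl(\frac xz\Bigr)^{\beta}.\tag{2.5}$$
Let $v_z(x):=1-x$ for $x\le z$, and $v_z(x):=h_z(x)$ for $x>z$.

**Lemma 2.2.** *Let $0<z<r/\epsilon$. Then $e^{-rt}v_z(X_t)$ is a local supermartingale. If $y>z$ and $h_z(y)\ge1-y$, then $h_z(x)\ge1-x$ for all $x\in(0,y]$.*

*Proof.* We have $(\mathcal L-r)(1-x)=\epsilon x-r$. The first claim follows from Itô's formula, since $v_z$ is $C^1$ and piecewise $C^2$. For the second, regard $x^\gamma(h_z(x)-1+x)$ as a function of $x^{\beta+\gamma}$, as in Dayanik and Karatzas (2003). Its second derivative has the sign of $r-\epsilon x$. It is convex for $x\le r/\epsilon$, with a double zero at $z$, and hence non-negative there. If $y>r/\epsilon$, it is concave on the remaining interval and non-negative at both ends. ∎

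Put $z_0:=\gamma/(1+\gamma)=(1-1/\beta)r/\epsilon$ and $\tau_0:=\check\tau_{z_0}$. Then $h_{z_0}(x)=(1-z_0)(x/z_0)^{-\gamma}$, and $S_t:=e^{-rt}v_{z_0}(X_t)$ is a $[0,1]$-valued supermartingale that dominates $Y$. Thus $\tau_0$ is optimal without frictions, and its value is $V^\circ:=(1-z_0)z_0^\gamma$. We may write
$$S_t-Y_t=D(X_t)Z_t,\qquad D(x):=\frac{v_{z_0}(x)-1+x}{x}\in[0,1].$$
The function $D$ is continuous, is positive on $(z_0,\infty)$, and tends to one at infinity.

Two inequalities control the loss. For any random time $\xi$, we have $Y_{\tau_0}-Y_\xi\le Z_\xi$ on $\{\xi<\tau_0\}$, so
$$V^\circ-\mathsf E(Y_{\tau_0\wedge\xi})\le\mathsf E(Z_\xi;\xi<\tau_0).\tag{2.6}$$
Conversely, let $\xi=\tau\wedge\rho^*$, where $\tau\in\mathfrak S$ and $\rho^*$ is any random time. Then $\mathsf E(S_\xi)\le\mathsf E(S_\tau)+\mathsf P(\rho^*<\infty)$, so
$$V^\circ-\mathsf E(Y_\xi)\ge\mathsf E\bigl(D(X_\xi)Z_\xi\bigr)-\mathsf P(\rho^*<\infty).\tag{2.7}$$

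Finally, put
$$q:=\mathsf Q(\tau_0=\infty)=1-z_0^{p+2r/\sigma^2},\qquad q':=\mathsf Q'(\tau_0=\infty)=1-z_0^{\beta+\gamma}.$$
The two costs in the main theorem are
$$\mathcal M:=q'(1+c)^{1-\beta},\qquad\mathcal R:=\sqrt p\,q^{1/p}\Bigl(\frac{\sigma^2}{a^2}\,\lambda\sqrt{\pi\ln(1/\lambda)}\Bigr)^{\theta}.\tag{2.8}$$

## 3. What the Trader Can Guarantee

In Sections 3–5, the parameters $\mu$, $\sigma$ and $r$ are fixed, while $\lambda\downarrow0$ and $c\uparrow\infty$. The value $c=\infty$ is allowed. Constants denoted by $C$ depend only on the fixed parameters.

### 3.1. Identifying the scales

Define
$$L:=\ln\frac1\lambda,\quad t_\lambda:=\frac{L}{pa},\quad s:=\frac{\sigma\sqrt{t_\lambda}}{a},\quad m:=(\lambda s)^{-1/p},\quad\Delta:=m^{1-p}=(\lambda s)^\theta,$$
and let $u(t):=(t-t_\lambda)/s$. The paths on which $Z$ reaches $m$ have probability $m^{-p}=\lambda s$. They arrive in a window of width of order $s$ around $t_\lambda$, and $\lambda s$ is the order of the probability that the lender can spend in such a window. Recalling on those paths costs the trader about $m\cdot m^{-p}=\Delta$.

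Let $\varphi$ be the standard normal density, and put $f:=q\varphi$. A Gaussian integral gives
$$\mathcal R=\Delta\int_{\mathbb R}f^{1/p}.\tag{3.1}$$

The strategies of both parties are built from a number $A>0$ and a step function $g:\mathbb R\to(0,\infty)$ with finitely many jumps. These are held fixed while limits are taken. Put
$$\delta:=\min g,\qquad T:=T_{\delta m},\qquad W:=m\,g(u(T)),$$
with $W:=\infty$ if $T=\infty$. Thus the time at which $Z$ reaches the warning level $\delta m$ determines a target level $W\ge\delta m$.

**Lemma 3.1.** *In total variation,*
$$\mathsf Q(u(T)\in du)\to\varphi(u)\,du\qquad\text{and}\qquad\mathsf Q(T<\tau_0,\ u(T)\in du)\to f(u)\,du.$$

*Proof.* Fix $t_1\ge0$. On $\{T>t_1\}$, the conditional $\mathsf Q$-density of $T-t_1$, given $\mathscr F_{t_1}$, is
$$\frac{y}{\sigma\sqrt{2\pi t^3}}\exp\Bigl(-\frac{(y-at)^2}{2\sigma^2t}\Bigr),\qquad y=\ln\frac{\delta m}{Z_{t_1}}=at_\lambda+o(s).$$
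At $t=t_\lambda+su-t_1$, this density multiplied by $s$ tends to $\varphi(u)$. By Scheffé's lemma and bounded convergence,
$$\mathsf Q(\tau_0>t_1,\ u(T)\in du)\to\mathsf Q(\tau_0>t_1)\varphi(u)\,du$$
in total variation. Taking $t_1=0$ proves the first claim. The events $\{\tau_0>t_1\}$ and $\{T<\tau_0\}$ differ by a set of measure at most $\mathsf Q(t_1<\tau_0<\infty)+\mathsf Q(T\le t_1)$. Letting $\lambda\downarrow0$ and then $t_1\uparrow\infty$ proves the second. ∎

In particular, for every interval $I\subseteq\mathbb R$,
$$\begin{aligned}\mathsf E\bigl(Z_T^pW^{1-p};T<\tau_0,u(T)\in I\bigr)&=\mathsf E_{\mathsf Q}\bigl(W^{1-p};T<\tau_0,u(T)\in I\bigr)\\&=\Delta\Bigl(\int_Ifg^{1-p}+o(1)\Bigr).\end{aligned}\tag{3.2}$$

### 3.2. The cost of recall up to the target

The next estimate uses only the fact that the density of $\rho$ is at most $\lambda$.

**Lemma 3.2.** *Uniformly over $\rho\in\mathfrak R_2$,*
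$$\mathsf E(Z_\rho\wedge W)\le\Delta\Bigl(\int_{-A}^Ag+Ce^{-\sigma^2A/2}+o(1)\Bigr).$$

*Proof.* First consider the event $\{|u(\rho)|\le A\}$. If $Z_\rho<\delta m$, then $Z_\rho\le mg(u(\rho))$. Otherwise $T\le\rho$, and $W=mg(u(\rho))$ unless either

- $u(T)$ lies within $s^{-1/2}$ of a jump of $g$, or
- $\sup_{t\ge\sqrt s}Z_{T+t}\ge Z_T$.

By (2.4), Lemma 3.1 and the strong Markov property, these exceptions have probability $o(m^{-p})$. On them, $W\le m\max g$. Since the density of $u(\rho)$ is at most $\lambda s$,
$$\mathsf E(Z_\rho\wedge W;|u(\rho)|\le A)\le m\lambda s\int_{-A}^Ag+o(\Delta),$$
and $m\lambda s=\Delta$.

For the complementary event, let $M_n:=\max_{n\le t\le n+1}Z_t$, and take $k$ in a small fixed neighbourhood of $p$. Exponential tilting shows that, for $n\ge1$, the density of $\ln Z_n$ at $x$ is at most
$$\frac{e^{n\sigma^2k(k-p)/2-kx}}{\sigma\sqrt{2\pi n}}.$$
The ratio $M_n/Z_n$ is independent of $Z_n$, and its law is fixed and has all moments. Hence, for all $n\ge0$ and $w>0$,
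$$\mathsf P(M_n>w)\le C(1+n)^{-1/2}e^{n\sigma^2k(k-p)/2}w^{-k}.$$
Since $\mathsf P(n\le\rho<n+1)\le\lambda$, the argument for (2.3) gives
$$\mathsf E(Z_\rho;n\le\rho<n+1)\le C\lambda^{1-1/k}(1+n)^{-1/(2k)}e^{n\sigma^2(k-p)/2}.$$

Choose $k=p+1/s$ if $n<t_\lambda$, and $k=p-1/s$ otherwise. Because $L/p^2=\sigma^2t_\lambda/2$ and $L=O(s^2)$, we have $\lambda^{1-1/k}\le C\lambda^\theta e^{-t_\lambda\sigma^2(k-p)/2}$. The bound becomes
$$C\lambda^\theta(1+n)^{-1/(2k)}e^{-\sigma^2|u(n)|/2}.$$
For $n\ge t_\lambda/2$, we have $(1+n)^{-1/(2k)}\le Cs^{-1/p}$. Those terms with $|u(n)|\ge A-1/s$ therefore sum to at most $C\Delta e^{-\sigma^2A/2}$. The terms with $n<t_\lambda/2$ sum to at most $C\lambda^\theta s\,e^{-\sigma^2t_\lambda/(4s)}=o(\Delta)$. ∎

### 3.3. Threshold rules and a randomised stop-loss

Put $\kappa_1:=1$, $\kappa_2:=\theta^{-\theta}$ and $\kappa_3:=1/\theta$.

**Proposition 3.3.** *For $i=1,2,3$, we have $V^\circ-\underline V_i\le(1+o(1))(\mathcal M+\kappa_i\mathcal R)$.*

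*Proof.* We apply (2.6), splitting its right-hand side according to the cause of the early close-out. By (2.4), collateral exhaustion contributes at most
$$\mathsf E(Z_\zeta;\zeta<\tau_0)=b^{1-\beta}\mathsf Q'(\zeta<\tau_0)=(1+o(1))\mathcal M.\tag{3.3}$$
We claim that the other causes contribute at most
$$\mathsf E(Z_\rho\wedge W)+\ell_i\,\mathsf E(Z_T^pW^{1-p};T<\tau_0),\tag{3.4}$$
where $\ell_1:=\theta^p/(p-1)$, $\ell_2:=1/p$ and $\ell_3:=1/(p-1)$.

*Case $i=1$.* The trader uses $\tau_0$. Write $Z_\rho=Z_\rho\wedge W+(Z_\rho-W)^+$. On $\{\rho<\tau_0\}$, the second term vanishes unless $T\le\rho$ and $T<\tau_0$. Calculus gives $(x-w)^+\le\ell_1x^pw^{1-p}$. Since $\rho$ is non-anticipating, optional sampling for $Z^p$ between $T$ and $\rho$ yields (3.4).

*Case $i=2$.* The trader uses $\tau_0\wedge\varsigma$, where
$$\varsigma:=\inf\{t\ge T:Z_t\ge W/U\}.\tag{3.5}$$
If $\rho<\varsigma$, then $U<W/Z_\rho$. As $U$ is independent of $(B,\rho)$, it follows that $\mathsf E(Z_\rho;\rho<\varsigma)\le\mathsf E(Z_\rho\wedge W)$. By (2.1), the stop-loss itself costs
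$$\mathsf E(Z_\varsigma;\varsigma<\tau_0)\le\mathsf E(U^{p-1})\,\mathsf E(Z_T^pW^{1-p};T<\tau_0),$$
and $\mathsf E(U^{p-1})=\ell_2$.

*Case $i=3$.* The trader uses $\tau_0$. Argue as in the first case, but bound $(Z_\rho-W)^+$ by $(Z^*-W)^+$. By (2.1), its conditional expectation given $\mathscr F_T$ is $\ell_3Z_T^pW^{1-p}$.

By Lemma 3.2 and (3.2), the quantity (3.4) is at most
$$\Delta\Bigl(\int_{-A}^Ag+\ell_i\int_{\mathbb R}fg^{1-p}+Ce^{-\sigma^2A/2}+o(1)\Bigr).$$
The function $g_i:=((p-1)\ell_if)^{1/p}$ satisfies $g_i+\ell_ifg_i^{1-p}=g_i/\theta=\kappa_if^{1/p}$. Let $g$ approximate $g_i$ uniformly on $[-A,A]$, with $g=1$ elsewhere. Letting $A\uparrow\infty$ and using (3.1) completes the proof. ∎

## 4. What the Lender Can Enforce

### 4.1. Constructing candidate recall times

Put $\vartheta_1=\vartheta_3:=1$ and $\vartheta_2:=\theta$. In case $i$, we choose the step function so that
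$$g\ge(\vartheta_if)^{1/p}\quad\text{on }[-A,A].\tag{4.1}$$
Let $F:=\{T<\tau_0,\ |u(T)|\le A\}$. Set $H:=\inf\{t\ge T:Z_t\ge W\}$ on $F$, and $H:=\infty$ off $F$. Let $\Gamma_\theta$ equal $\Gamma$ with probability $\theta$, and infinity otherwise, according to an independent toss by the lender. On $\{H<\infty\}$, the candidates are
$$\rho_1^*:=H,\qquad\rho_2^*:=\Gamma_\theta,\qquad\rho_3^*:=\Gamma.$$
All three are infinite on $\{H=\infty\}$. A negligible change gives them the right distribution.

**Lemma 4.1.** *We have $\mathsf P(\rho_i^*<\infty)=O(\lambda s)$. There is a time $\tilde\rho_i$ satisfying the hypothesis of Lemma 2.1, non-anticipating if $i=1$, such that*
$$\sup_{\tau\in\mathfrak S}|J(\tau,\tilde\rho_i)-J(\tau,\rho_i^*)|=o(\Delta).$$

*Proof.* The first claim holds because $\mathsf P(T<\infty)=(\delta m)^{-p}$. For $|u|\le A$, equations (2.1) and (2.4) give
$$\mathsf P(u(T)\in du,\ \rho_i^*<\infty)=\vartheta_i(mg(u))^{-p}\,\mathsf Q(T<\tau_0,\ u(T)\in du).$$
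Given $T$ and $\{\rho_i^*<\infty\}$, the law of the delay $\rho_i^*-T$ depends only on the step of $g$ containing $u(T)$, and not on $\lambda$. After division by $s$, these finitely many laws converge weakly to the point mass at zero.

It follows that $\rho_i^*$ has a density $\psi$ on $[0,\infty)$. Lemma 3.1 and the continuity of translation in $L^1$ give
$$\lambda^{-1}\psi(t_\lambda+su)\to\vartheta_if(u)g(u)^{-p}\mathbf 1_{[-A,A]}(u)\quad\text{in }L^1(du).$$
The limit is at most one, by (4.1). Hence $\int(\psi-\lambda)^+dt=o(\lambda s)$.

Now let $\tilde\rho_i$ equal $\rho_i^*$ with conditional probability $\mathsf P(\rho_i^*=\infty)\min\{1,\lambda/\psi(\rho_i^*)\}$, and infinity otherwise. Its density is at most $\lambda\mathsf P(\tilde\rho_i=\infty)$, and
$$\mathsf P(\tilde\rho_i\ne\rho_i^*)\le\mathsf P(\rho_i^*<\infty)^2+\int(\psi-\lambda)^+dt=o(\lambda s).$$
Since $-Z^*\le Y\le1$, the last claim follows from (2.3). ∎

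If the lender always recalled at the maximum, the trader could reduce his cost by covering first. Recalling with probability $\theta$ removes that advantage.

**Lemma 4.2.** *For every $\tau\in\mathfrak S$, we have $\mathsf E(Z_{\tau\wedge\Gamma_\theta}\mid\mathscr F_H)\ge W$ on $\{H\le\tau,\ H<\infty\}$.*

*Proof.* Since $Z_H=\bar Z_H=W$, equation (2.2) gives $\mathsf E(Z_{\Gamma_\theta}\mid\mathscr F_H)=W$. On $\{\tau<\infty\}$, put $y:=Z_\tau/\bar Z_\tau$. By (2.2) again,
$$\mathsf E\bigl((Z_\tau-Z_{\Gamma_\theta})\mathbf 1_{\{\tau\le\Gamma_\theta\}}\bigm|\mathscr F_\tau\bigr)=Z_\tau\bigl(1-\theta+\theta y^p-y^{p-1}\bigr).$$
This is non-negative by the weighted arithmetic–geometric mean inequality, because $p\theta=p-1$. ∎

### 4.2. Verifying the candidates

To prove that the two costs add, we must avoid counting any loss twice. The paths responsible for recall losses are typical under $\mathsf Q$, while those responsible for margin losses are typical under $\mathsf Q'$. We therefore split $D(X)=\omega+\omega'$, where
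$$\chi:=\frac{N}{N+N'},\qquad\omega:=\chi D(X),\qquad\omega':=(1-\chi)D(X).$$
Both weights are continuous, take values in $[0,1]$, and are positive before $\tau_0$. As $t\uparrow\infty$, we have $\chi_t,\omega_t\to1$ under $\mathsf Q$, whereas $\chi_t\to0$ and $\omega'_t\to1$ under $\mathsf Q'$, almost surely.

**Lemma 4.3.** *Uniformly over $\tau\in\mathfrak S$ with $\tau\le\zeta$,*
$$\mathsf E(\omega'_\tau Z_\tau)\ge(1-o(1))\mathcal M\qquad\text{and}\qquad\mathsf E(\omega'_\tau Z_\tau;\tau<T)\ge\mathcal M-o(\mathcal M+\Delta).$$

*Proof.* We may assume that $c<\infty$. Under $\mathsf Q'$, define
$$\Theta':=\min_{t\le\zeta}\omega'_t(X_t/b)^{1-\beta}\in[0,1].$$
On $\{\tau_0=\infty\}$, the expression being minimised tends to infinity uniformly on bounded time intervals, as $b\uparrow\infty$. It is always at least $\omega'_t$, which tends to one as $t\uparrow\infty$. So $\Theta'\to1$ on that event.

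By (2.4), the first expectation is at least $b^{1-\beta}\mathsf E_{\mathsf Q'}(\Theta')\ge(1-o(1))\mathcal M$. The second is at least the same quantity less $b^{1-\beta}\mathsf Q'(T\le\zeta)$. On $\{T\le\zeta\}$, we have $b^{1-\beta}\le X_T^{1-\beta}$. Another application of (2.4) gives
$$b^{1-\beta}\mathsf Q'(T\le\zeta)\le b^{1-\beta}\mathsf Q'\bigl(T<\infty,\chi_T>\tfrac12\bigr)+(\delta m)^{1-p}\mathsf Q\bigl(\chi_T\le\tfrac12\bigr).$$
Both probabilities on the right tend to zero, since $T\to\infty$. ∎

The next lemma gives the matching estimate for recall.

**Lemma 4.4.** *Let $\xi:=\tau\wedge\rho_i^*$ and $K:=\int_{-A}^Afg^{1-p}$.*

*(a) If $i=1$ or $i=2$, then $\mathsf E(\omega_\xi Z_\xi)\ge\Delta K-o(\Delta)$, uniformly over $\tau\in\mathfrak S$.*

*(b) Suppose $i=3$ and $\tau=\check\tau_z\wedge\rho^\perp\wedge\zeta$, where $z\to z_0$ and $\rho^\perp$ is as in Lemma 2.1. Then $\mathsf E(\omega_\xi Z_\xi)\ge\theta^{-1}\Delta K-o(\mathcal M+\Delta)$.*

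*Proof.* We first show that the weight can be ignored after time $T$. Observe that
$$(1-\omega_t)Z_t\le1+Z_t\min\{1,N'_t/N_t\}.$$
The function $\Psi(y):=\mathsf E(\sup_tZ_t\min\{1,yN'_t/N_t\})$ is bounded. It tends to zero as $y\downarrow0$, since $Z_t\to0$ and $Z^*$ is integrable. The strong Markov property and (2.4) now give
$$\mathsf E\Bigl(\sup_{t\ge T}(1-\omega_t)Z_t;T<\infty\Bigr)\le(\delta m)^{-p}+(\delta m)^{1-p}\,\mathsf E_{\mathsf Q}\bigl(\Psi(N'_T/N_T)\bigr)=o(\Delta).\tag{4.2}$$

(a): Under $\mathsf Q$, the time $H$ is finite on $F$. There we set
$$\Theta:=\min_{t\le H}\omega_t(Z_t/W)^{1-p}\in[0,1].$$
As in Lemma 4.3, $(1-\Theta)\mathbf 1_F\to0$ on $\{\tau_0=\infty\}$. The same holds on $\{\tau_0<\infty\}$, where $\mathbf 1_F\to0$. Since $\xi=\tau$ on $\{\tau<H\}$, equation (2.4) gives
$$\mathsf E(\omega_\xi Z_\xi;\tau<H)\ge\mathsf E_{\mathsf Q}(W^{1-p};F,\tau<H)-o(\Delta).$$
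On $\{H\le\tau,H<\infty\}$, we have $\mathsf E(Z_\xi\mid\mathscr F_H)\ge W$. This is immediate for $i=1$, and is Lemma 4.2 for $i=2$. By (4.2) and (2.4),
$$\mathsf E(\omega_\xi Z_\xi;H\le\tau,H<\infty)\ge\mathsf E_{\mathsf Q}(W^{1-p};F,H\le\tau)-o(\Delta).$$
Add the two inequalities and apply (3.2).

(b): By (4.2), it suffices to bound $\mathsf E(Z^*;H<\infty,\Gamma<\tau)$ from below. Applying (2.2) and (2.4) at $H$ and at $\tau\vee H$ shows that this expectation equals
$$\theta^{-1}\mathsf E_{\mathsf Q}(W^{1-p};F)-\theta^{-1}\mathsf E_{\mathsf Q}(\bar Z_{\tau\vee H}^{1-p};F,\tau<\infty).$$
The first term is $\theta^{-1}\Delta K+o(\Delta)$, by (3.2). In the second, the integrand is at most $(\delta m\vee\bar Z_\tau)^{1-p}=O(\Delta)$. We consider the three possible values of $\tau$.

The event $\{\tau=\check\tau_z\}$ contributes $o(\Delta)$, because
$$\mathsf Q(F,\check\tau_z<\infty)\le\mathsf Q(T<\tau_0<\infty)+\mathsf Q\bigl(z_0<\inf_tX_t\le z\bigr)\to0.$$
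The event $\{\tau=\rho^\perp\}$ contributes $o(\Delta)$, because $\mathsf Q(\rho^\perp\le2t_\lambda)\le2\lambda t_\lambda\to0$ and $Z_{2t_\lambda}/m\to\infty$ in $\mathsf Q$-probability. Finally, if $c<\infty$, then (2.4) shows that $\{\tau=\zeta\}$ contributes at most
$$(\delta m)^{1-p}\mathsf Q\bigl(\chi_\zeta\le\tfrac12\bigr)+b^{1-\beta}\mathsf Q'\bigl(\chi_\zeta>\tfrac12\bigr)=o(\Delta+\mathcal M).$$
This proves (b). ∎

## 5. The Worst-Case Loss

We can now match the trader's guarantees.

**Theorem 5.1.** *Fix $\sigma>0$, $r>0$ and $\mu<r$, and define $\mathcal M$ and $\mathcal R$ by (2.8). Let $\lambda\downarrow0$ and $c\uparrow\infty$ at any relative speed, with $c=\infty$ allowed.*

*(a) Under independent recall, $V^\circ-V=(1+o(1))\mathcal M+O(\lambda)$.*

*(b) Under non-anticipating recall, $V^\circ-\underline V_1\sim V^\circ-\overline V_1\sim\mathcal M+\mathcal R$.*

*(c) Under arbitrary dependence, $V^\circ-\underline V_2\sim V^\circ-\overline V_2\sim\mathcal M+\theta^{-\theta}\mathcal R$.*

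*(d) Under arbitrary dependence, with the trader confined to threshold rules, $V^\circ-\underline V_3\sim\mathcal M+\theta^{-1}\mathcal R$.*

*Proof.* (a): For independent $\rho$, we have $\mathsf E(Z_\rho)=\lambda/(\lambda+\epsilon)$. The upper bound on the loss follows from (2.6) and (3.3). Also, $V\le\sup_\tau J(\tau,\infty)$. The lower bound follows from (2.7), with $\rho^*=\infty$, and the first part of Lemma 4.3.

(b) and (c): Proposition 3.3 gives the upper bounds. Lemmas 2.1 and 4.1 give $\overline V_i\le\sup_\tau J(\tau,\rho_i^*)+o(\Delta)$, where we may take $\tau\le\zeta$. Since $\rho_i^*\ge T$, we have $\tau\wedge\rho_i^*=\tau$ on $\{\tau<T\}$. Hence (2.7) and Lemmas 4.3 and 4.4(a) yield
$$V^\circ-\overline V_i\ge\mathcal M+\Delta\int_{-A}^Afg^{1-p}-o(\mathcal M+\Delta).$$
Let $g$ decrease to $(\vartheta_if)^{1/p}$ on $[-A,A]$, and then let $A\uparrow\infty$. The integral tends to $\vartheta_i^{-\theta}\int f^{1/p}$, and (3.1) gives the result.

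(d): Proposition 3.3 again gives the upper bound. Choose $z=z(\lambda,c)$ whose guarantee is within $\lambda$ of $\underline V_3$. That guarantee is then at least $V^\circ-o(1)$. For independent $\rho$, we have $J(\check\tau_z,\rho)=(1-z)z^\gamma+o(1)$, uniformly in $z$, because $\mathsf E(\sup_{t\ge\zeta\wedge\rho}|Y_t|)\to0$. As $z_0$ is the unique maximiser of $(1-z)z^\gamma$, it follows that $z\to z_0$.

Let the lender use $\rho=\tilde\rho_3\wedge\rho^\perp$. By Lemma 4.1,
$$J(\check\tau_z,\rho)=J(\check\tau_z\wedge\rho^\perp,\rho_3^*)+o(\Delta).$$
Now repeat the previous argument with Lemma 4.4(b). ∎

To leading order, it makes no difference in (b) and (c) which party commits to a strategy first. The unconstrained threshold $z_0$ is asymptotically optimal in (b) and (d). In (c), threshold rules fall short unless $\mathcal R=o(\mathcal M)$, and the randomised stop-loss (3.5) closes the gap. The factor $\theta^{-\theta}$ attains its maximum $e^{1/e}$ at $\theta=1/e$.

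The growth of the budget matters. For finite $c$ and any $\rho\in\mathfrak R_2$, the argument for (2.6) gives
$$J(\tau,\infty)-J(\tau,\rho)\le\mathsf E(Z_\rho;\rho<\zeta)\le\frac{(1+c)\lambda}{\lambda+r}.$$

## 6. When the Short Sale Is Worthless

### 6.1. The smallest profitable gap between discount rate and drift

We now fix only $r$ and $\sigma$, and let the drift approach $r$. Put $\gamma_0:=2r/\sigma^2$, and define
$$\mathcal T:=\min\Bigl\{\frac{\ln(1/\lambda)}{\sigma^2/2},\ \frac{\ln c}{r+\sigma^2/2}\Bigr\},\qquad\Upsilon(\eta):=\max_{0\le z\le1}\bigl\{z^{\gamma_0}\bigl(1-(1-\eta)z\bigr)\bigr\}-\eta.$$
Differentiation shows that $\Upsilon(\eta)>0$ if $\eta<1/(1+\gamma_0)$, and that $\Upsilon(\eta)=0$ otherwise.

**Theorem 6.1.** *Fix $r>0$ and $\sigma>0$. Consider a sequence of parameters with $\epsilon\downarrow0$, $\lambda\downarrow0$ and $c\uparrow\infty$ (possibly $c=\infty$), along which $e^{-\epsilon\mathcal T}\to\eta\in[0,1]$. Then $\underline V_1$, $\overline V_1$, $\underline V_2$ and $\overline V_2$ all converge to $\Upsilon(\eta)$. If $\eta>1/(1+\gamma_0)$, they are eventually equal to zero.*

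*Proof.* All four values lie between $\underline V_2$ and $\overline V_1$.

*Lower bound.* Fix $z\in(0,1)$. Put $w:=1/(\lambda L^2)$ and $\xi:=T_w\wedge\zeta$. For every $\rho\in\mathfrak R_2$,
$$J(\check\tau_z\wedge T_w,\rho)\ge z^\gamma-\mathsf E(Z_{\check\tau_z\wedge\xi})-\mathsf E(Z_\rho\wedge w).$$
Let $t_1:=8L/\sigma^2$. We have $\mathsf E(\sqrt{Z_{t_1}})\le e^{-\sigma^2t_1/8}=\lambda$ and $\mathsf E(\sqrt{Z^*})\le2$. Therefore
$$\mathsf E(Z_\rho\wedge w)\le w\lambda t_1+\sqrt w\,\mathsf E\Bigl(\sup_{t\ge t_1}\sqrt{Z_t}\Bigr)\le w\lambda t_1+2\lambda\sqrt w\to0.$$

Let $\hat{\mathsf P}$ have density process $e^{\epsilon t}Z_t$. Under it, $\ln Z$ and $\ln X$ have drifts $\sigma^2/2-\epsilon$ and $\mu+\sigma^2/2$. Thus $\xi/\mathcal T\to1$ in probability, and $\hat{\mathsf P}(\check\tau_z<\infty)=z^{1+2\mu/\sigma^2}\to z^{1+\gamma_0}$. It follows that
$$\mathsf E(Z_{\check\tau_z\wedge\xi})=\hat{\mathsf E}\bigl(e^{-\epsilon(\check\tau_z\wedge\xi)}\bigr)\le z^{1+\gamma_0}+\eta(1-z^{1+\gamma_0})+o(1).$$
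Optimising over $z$ gives $\liminf\underline V_2\ge\Upsilon(\eta)$.

*Upper bound.* Fix $z\in(0,1]$ such that
$$\eta_z:=1-\frac{\gamma_0}{(1+\gamma_0)z}<\eta.$$
Fix $y>1$ with $(\eta-\eta_z)y>1$, and put $\varsigma:=\hat\tau_y$. We shall find a forced close-out time $\xi\ge\varsigma$ and a constant $\eta'\le1$ such that
$$\mathsf E(Z_\xi\mid\mathscr F_\varsigma)=\eta'Z_\varsigma\qquad\text{and}\qquad\eta'\to\eta.\tag{6.1}$$
By passing to subsequences, we may assume that the same term always attains the minimum in $\mathcal T$.

If it is the collateral term, take $\tilde\rho:=\infty$ and $\xi:=\zeta$. Then $\eta'=(y/b)^{\beta-1}$, and (6.1) holds because $\beta-1\sim\epsilon/(r+\sigma^2/2)$.

If it is the recall term, take $w:=3\sigma^2/\lambda$ and
$$\xi=\tilde\rho:=\inf\{t\ge\varsigma:Z_t\ge wZ_\varsigma\}.$$
Then $\eta'=w^{1-p}$, and (6.1) holds because $p-1=2\epsilon/\sigma^2$. The time $\tilde\rho$ is the sum of $\varsigma$ and independent copies of $T_{w/e}$ and $T_e$. The density of $T_e$ is at most $(2\pi\sigma^2t^3)^{-1/2}e^{-1/(2\sigma^2t)}\le\sigma^2/2$, and $\mathsf P(T_{w/e}<\infty)\le e/w$. So the density of $\tilde\rho$ is at most $\lambda/2$, while $\mathsf P(\tilde\rho=\infty)\to1$.

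In both cases, Lemma 2.1 eventually gives $\overline V_1\le\sup_\tau J(\tau,\tilde\rho)$. By (2.5),
$$h_z(x)\to\frac{(x/z)^{-\gamma_0}}{1+\gamma_0}-\eta_zx,$$
so eventually $h_z(y)\ge1-\eta'y\ge1-y$. Given $\tau\in\mathfrak S$, put $\tau':=\tau\wedge\zeta\wedge\tilde\rho\le\xi$. Since $Z$ is a supermartingale, (6.1) gives
$$\mathsf E(Y_{\tau'}\mid\mathscr F_\varsigma)\le e^{-r\varsigma}(1-\eta'y)\le e^{-r\varsigma}v_z(y)$$
on $\{\varsigma\le\tau',\varsigma<\infty\}$. Lemma 2.2 and optional sampling then yield
$$J(\tau,\tilde\rho)\le\mathsf E\bigl(e^{-r(\tau'\wedge\varsigma)}v_z(X_{\tau'\wedge\varsigma})\bigr)\le h_z(1).$$

If $\eta>1/(1+\gamma_0)$, we may take $z=1$, and $h_1(1)=0$. Otherwise, we have $\limsup\overline V_1\le z^{\gamma_0}/(1+\gamma_0)-\eta_z$. This bound tends to $\Upsilon(\eta)$ as $z\uparrow\gamma_0/((1+\gamma_0)(1-\eta))$. ∎

For any of the four values, let $\epsilon_*$ be the infimum of the gaps $r-\mu>0$ at which it is positive. Applying the theorem along subsequences gives
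$$\epsilon_*\sim\frac{\ln(1+\gamma_0)}{\mathcal T}\qquad\text{as }\lambda\downarrow0\text{ and }c\uparrow\infty.$$
In this regime, price-dependent recall at rate $\lambda$ acts like a collateral budget of $\lambda^{-(1+\gamma_0)}$.

For comparison, suppose that $c=\infty$, that recall is independent, and that $\epsilon$ is small. The calculation under $\hat{\mathsf P}$ gives
$$J(\check\tau_z,\rho)\ge z^\gamma-1+\bigl(1-z^{1+2\mu/\sigma^2}\bigr)\frac{\epsilon}{\lambda+\epsilon}.$$
This is positive for $z$ just below one if $(1+2\mu/\sigma^2)\epsilon>\gamma(\lambda+\epsilon)$. A gap of $(\gamma_0+o(1))\lambda$ is therefore enough under independence.

### 6.2. An example at the default parameters

The last result involves no limit. We take the positive-drift defaults of Glover and Hulley:
$$\mu=0.02,\qquad\sigma=0.3,\qquad r=0.05,\qquad\lambda=0.01,\qquad c=50.$$
Their solution gives a close-out threshold near $0.63$ and a value $V\approx0.075$. Our lender recalls when the price reaches $4.85$, unless it has first fallen to $0.73$. Her remaining recalls occur at random.

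**Theorem 6.2.** *At these parameters, there is a non-anticipating $\rho\sim\mathrm{Exp}(0.01)$ such that $J(\tau,\rho)\le0$ for every $\tau\in\mathfrak S$.*

*Proof.* Let $\varsigma:=\hat\tau_{4.85}\wedge\check\tau_{0.73}$. Set $\tilde\rho:=\varsigma$ if $X_\varsigma=4.85$, and $\tilde\rho:=\infty$ otherwise.

We first check the hypothesis of Lemma 2.1. Since $\mu/\sigma^2-1/2=-5/18$, a scale function for $X$ is $x^{5/9}$, and
$$\mathsf P(\tilde\rho<\infty)=\frac{1-0.73^{5/9}}{4.85^{5/9}-0.73^{5/9}}<0.103.$$
Put $d:=\ln(1/0.73)$, $\ell:=\ln(4.85/0.73)$ and $j_y(t):=y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$. By Girsanov's theorem and the method of images, the density of $\tilde\rho$ at $t$ is at most
$$\sigma^2\,4.85^{-5/18}\sum_{n=1,3,5,\dots}\bigl(j_{n\ell-d}(\sigma^2t)-j_{n\ell+d}(\sigma^2t)\bigr).$$
Writing $x=y^2/t$, we have
$$-\partial_yj_y(t)=y^{-3}(2\pi)^{-1/2}x^{3/2}(x-1)e^{-x/2}\le1.481\,y^{-3},$$
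since the maximum over $x$ occurs at $3+\sqrt6$. Integrating in $y$ shows that the $n$th term is at most
$$0.7405\,\frac{4n\ell d}{(n^2\ell^2-d^2)^2}\le\frac{0.7405}{n^3}\,\frac{4\ell d}{(\ell^2-d^2)^2}.$$
Now $4\ell d/(\ell^2-d^2)^2<0.1961$, the sum of $n^{-3}$ over odd $n$ is less than $1.052$, and $4.85^{-5/18}<0.645$. The density is therefore less than
$$0.09\times0.645\times0.7405\times1.052\times0.1961<0.0089<\lambda\mathsf P(\tilde\rho=\infty).$$

It remains to show that $J(\tau,\tilde\rho)\le0$. Here $\beta=(\sqrt{385}+5)/18$, $\gamma=(\sqrt{385}-5)/18$ and $r/\epsilon=5/3$. Evaluating (2.5) gives
$$h_1(4.85)>-3.8494,\qquad h_{0.57}(51)>-47.4,\qquad h_{0.57}(0.73)<0.293<0.294<h_1(0.73).$$
By Lemma 2.2, $h_1$ dominates $1-x$ on $(0,4.85]$, and $v_{0.57}$ dominates it on $(0,51]$.

Put $\tau':=\tau\wedge\zeta\wedge\tilde\rho$. On $\{\tau'\le\varsigma\}$, we have $Y_{\tau'}\le e^{-r\tau'}h_1(X_{\tau'})$. On $\{\tau'>\varsigma\}$, necessarily $X_\varsigma=0.73$, and Lemma 2.2 gives
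$$\mathsf E(Y_{\tau'}\mid\mathscr F_\varsigma)\le e^{-r\varsigma}h_{0.57}(0.73)\le e^{-r\varsigma}h_1(X_\varsigma).$$
The process $e^{-rt}h_1(X_t)$ is a bounded martingale up to time $\varsigma$. Hence $J(\tau,\tilde\rho)\le h_1(1)=0$. ∎
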